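\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Rs{R_{\rm sec}}
\def\Rp{R_{\rm pub}}
\def\eps{\varepsilon}

\begin{document}

\title{When to Keep Ballots Secret:\\ A Sharp Criterion for Bounded Gains from\\ Social Learning in Large Majority Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when social learning is futile, up to a constant factor, for a team of $N$ agents that tests a binary hypothesis by majority vote. The private signals are conditionally iid, with mutually absolutely continuous laws and a smooth receiver operating characteristic (ROC). Strategies are unrestricted, so an agent may vote against her signal. The ratio of the least Bayes risks with secret and with public ballots is bounded in $N$ if and only if the threshold test with the best Chernoff exponent is unique, has equal error probabilities, and lies where the curvature of the ROC is at least an explicit critical value. In every other case, public majority voting beats secret ballots, however they are fused, by at least a positive power of $N$. Gaussian shift signals meet the criterion at every signal-to-noise ratio, and exponential signals never do. For Gaussian shift signals and any fixed quota fraction in $(0,1)$ other than $1/2$, public ballots reduce the risk by a factor of order at least $N/\log^2N$.
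\end{abstract}

\section{Introduction}

Suppose that a committee must settle a question of fact by a vote, and that its members care only about getting the answer right. Should the ballots be secret, or should each member hear the earlier votes? Rhim and Goyal~\cite{RG13,RG14} argued that it makes no difference when the private signals are conditionally independent and identically distributed (iid), whatever $L$-out-of-$N$ rule is used. A vote for 1 makes later agents believe more in 1, but it also brings the outcome 1 closer, and the two effects on the best threshold cancel. Their argument assumes that optimal secret thresholds are identical, that publicity leaves the first agent's threshold unchanged, and that every agent votes 1 when her signal is high.

The last assumption is harmless for secret ballots, but a public ballot is also a message. Take a majority vote of three. The first agent votes 0 if her signal is high and 1 if it is low. If she voted 1, both of the others vote 0; otherwise each of them votes 1 on a high signal. The team then decides 1 exactly when all three signals are high. It has turned majority rule into unanimity rule. To know whether social learning is futile, one must account for every strategy of this kind.

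Earlier work leaves this question open. The herding literature~\cite{Ban,BHW} concerns agents who each want their own action to be correct. For elections, Dekel and Piccione~\cite{DP} showed that informative symmetric equilibria of simultaneous voting remain equilibria of sequential voting, which does not exclude better sequential equilibria. Gerardi and Yariv~\cite{GY} showed that free discussion before a vote makes all non-unanimous rules equivalent, whereas our agents have no messages other than their ballots. In distributed detection, Tsitsiklis~\cite{Tsi} found the best error exponent without communication among the agents, and Tay~\cite{Tay} proved that observing earlier messages does not improve it (see also~\cite{Hay}). With a well-chosen quota, therefore, the value of publicity is decided by the factor in front of the exponential.

We analyze that factor for signals whose two laws are mutually absolutely continuous and whose ROC $\phi$ is three times continuously differentiable. Let $\eps$ be the error probability of the threshold test whose two error probabilities are equal, and let $h=\log((1-\eps)/\eps)$. We prove that public majority voting gains only a bounded factor if and only if this test is the only threshold test with the best Chernoff exponent and
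\begin{equation}\label{eq:crit}
\eps(1-\eps)\,|\phi''(\eps)|\;\ge\;2\Big(\coth h-\frac1h\Big).
\end{equation}
Otherwise the gain is at least a power of $N$, even over secret ballots with the best fusion rule. Since $1/|\phi''(\eps)|$ is the density of the likelihood ratio at the threshold, \eqref{eq:crit} says that there are not too many nearly undecided agents.

Two effects compete. By changing what the votes mean, the team can reshape the rule it faces to suit what it has learned. To use the new rule it must move its threshold, and this makes every later vote less informative. Inequality~\eqref{eq:crit} marks the exact point at which the cost of reversing the meaning of the votes equals the benefit. The harder direction is that when this one maneuver does not pay, no strategy gains more than a constant.

The two signal families examined numerically in~\cite{RG13} fall on opposite sides. Gaussian signals always satisfy the criterion, and exponential signals never do. Even for Gaussian signals, futility is special to simple majority. At any other fixed quota fraction in $(0,1)$, one reversal of the meaning of the votes gains a factor of order $N/\log^2N$. Thus the conclusion of~\cite{RG13} does not extend to unrestricted strategies.

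Section~\ref{sec:model} sets up the model, and Section~\ref{sec:secret} treats secret ballots. Sections~\ref{sec:futile} and~\ref{sec:useful} prove the two halves of the criterion. Section~\ref{sec:gauss} treats Gaussian and exponential signals, and Section~\ref{sec:concl} concludes.

\section{The Formal Model}\label{sec:model}

A team of $N$ agents tests $H\in\{0,1\}$. The priors $p_0,p_1$ and the costs $c_{10},c_{01}$ are positive, and the Bayes risk of the team decision $\widehat H$ is
\[
c_{10}p_0\,\P\{\widehat H=1\mid H=0\}+c_{01}p_1\,\P\{\widehat H=0\mid H=1\}.
\]
Under the $L$-out-of-$N$ rule, $\widehat H=1$ when at least $L$ agents vote 1. Majority rule is $L=\lceil N/2\rceil$. The private signals are conditionally iid, and their two laws are distinct and mutually absolutely continuous. We write $\bar t=1-t$.

A \emph{test} is a possibly randomized map from a signal to a vote. We identify it with $q=(\alpha,\beta)$, its probabilities of voting 1 under $H=0$ and $H=1$. The tests form a compact convex set $\mathcal Q$ that meets the boundary of the unit square only at $(0,0)$ and $(1,1)$. It is closed under the \emph{reversal} $q\mapsto\bar q=(\bar\alpha,\bar\beta)$. Its upper boundary is the ROC $\beta=\phi(\alpha)$, formed by the \emph{threshold tests}, which vote 1 when the likelihood ratio is high. \emph{We assume throughout that $\phi$ is $C^3$ on $(0,1)$.} The log-likelihood ratios of the votes 1 and 0 are
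\[
A=\log(\beta/\alpha),\qquad B=\log(\bar\beta/\bar\alpha).
\]

We compare two scenarios.
\begin{itemize}
\item[1)] \emph{Secret ballots.} Each agent is assigned a test, and the tests may differ. The least risk is $\Rs(N,L)$. If the fusion rule may be any function of the $N$ votes, the least risk is $\Rs^*(N)$.
\item[2)] \emph{Public ballots.} The agents vote in order, and each agent's test may be any function of the earlier votes. The least risk is $\Rp(N,L)$.
\end{itemize}

A history of votes has \emph{weights} $w_0=c_{10}p_0\P\{\text{history}\mid H=0\}$ and $w_1=c_{01}p_1\P\{\text{history}\mid H=1\}$, and \emph{belief} $x=\log(w_1/w_0)$. Deciding 1 after it adds $w_0$ to the risk, and deciding 0 adds $w_1$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the signal laws, priors and costs, and on the constants in a hypothesis $L=\theta N+O(1)$, but not on $N$.

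For $s\in[0,1]$ and $q\in\mathcal Q$ let
\[
M(s,q)=\alpha^{1-s}\beta^s+\bar\alpha^{1-s}\bar\beta^s,\qquad m=\min M,
\]
where a vote of probability zero contributes zero. The function $M$ is continuous, is unchanged by reversal, and equals 1 if $s\in\{0,1\}$ or $\alpha=\beta$. For $0<s<1$ it strictly decreases in $\beta$ when $\beta>\alpha$. Hence $0<m<1$, and the minimum is attained only with $0<s<1$, at nontrivial threshold tests and their reversals. We call the minimizing threshold tests \emph{Chernoff tests}.

The \emph{balanced test} is the unique threshold test of the form $(\eps,\bar\eps)$. We put $h=\log(\bar\eps/\eps)>0$. The criterion is the following.

\smallskip
\noindent\textbf{Condition F.} \emph{The balanced test is the only Chernoff test, and \eqref{eq:crit} holds.}
\smallskip

We need some facts about a minimizer $(s,\alpha^*)$ of $M$ on the ROC. Keep $s$ fixed and regard $A$, $B$ and
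\[
u=\bar s\log\alpha+s\log\beta,\qquad v=\bar s\log\bar\alpha+s\log\bar\beta
\]
as functions of $\alpha$, with $\beta=\phi(\alpha)$. Evaluating at $\alpha^*$, define
\[
\theta=\frac{e^u}{m},\qquad g=\theta u',\qquad
r=-\frac{\theta A'+\bar\theta B'}{g\,(A-B)},\qquad
\kappa=1+\frac{\theta\bar\theta\,(\theta u''+\bar\theta v'')}{g^2}.
\]

\begin{lemma}\label{lem:local}
At a Chernoff test,
\[
\theta A+\bar\theta B=0,\qquad \alpha<\theta<\beta,\qquad g=-\bar\theta v'>0,\qquad 0<r<1.
\]
The test is balanced if and only if $\theta=1/2$. In that case $s=1/2$ and $\phi'(\eps)=1$, and \eqref{eq:crit} is equivalent to $\kappa\ge1-r$.
\end{lemma}

\begin{IEEEproof}
Since $M=e^u+e^v$, stationarity in $s$ and in $\alpha$ gives $\theta A+\bar\theta B=0$ and $\theta u'+\bar\theta v'=0$. Clearly $u'>0$. Also
\begin{equation}\label{eq:logit}
\log(\theta/\bar\theta)=u-v=\bar s\log(\alpha/\bar\alpha)+s\log(\beta/\bar\beta),
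\end{equation}
so $\alpha<\theta<\beta$.

Let $\ell=\phi'(\alpha^*)>0$, $\Omega(t)=e^{st}(\bar s+s\ell e^{-t})$ and $\pi(t)=s\ell e^{-t}/(\bar s+s\ell e^{-t})$. Then $e^uu'=\Omega(A)$ and $e^vv'=-\Omega(B)$, so $\Omega(A)=\Omega(B)$. As $(\log\Omega)'=s-\pi$, the mean of $\pi$ over $[B,A]$ is $s$. Direct differentiation gives $A'/u'=(\pi(A)-s)/(s\bar s)$ and $B'/v'=(\pi(B)-s)/(s\bar s)$. Using $\pi'=-\pi\bar\pi$, we obtain
\[
r=\frac{\pi(B)-\pi(A)}{s\bar s\,(A-B)}=\frac1{s\bar s\,(A-B)}\int_B^A\pi\bar\pi\,dt.
\]
This lies in $(0,1)$ by the strict Jensen inequality.

Next, $\theta=1/2$ is equivalent to $A+B=0$, hence to $\beta\bar\beta=\alpha\bar\alpha$, hence to $\alpha+\beta=1$. In that case $A=-B=h$, \eqref{eq:logit} gives $s=1/2$, and $\Omega(h)=\Omega(-h)$ gives $\ell=1$. Put $T=1-2\eps=\tanh(h/2)$. Then $r=2T/h$, $g=1/(4\eps\bar\eps)$ and $m=2\sqrt{\eps\bar\eps}$. Differentiating $M=\sqrt{\alpha\beta}+\sqrt{\bar\alpha\bar\beta}$ twice along the ROC gives
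\begin{equation}\label{eq:kappa}
\kappa=\frac{M''}{4g^2m}=T\big(\eps\bar\eps\,|\phi''(\eps)|-T\big).
\end{equation}
The last claim follows from $T+1/T=2\coth h$.
\end{IEEEproof}

\section{Secret Ballots}\label{sec:secret}

We first record the benchmark. Its exponent is that of~\cite{Tsi}, and refinements of this type go back to~\cite{BR,CP}. We include a proof because we need uniformity over unequal tests.

Call a vote \emph{rare} for a test if its probability is at most $(1-m)/2$ under both hypotheses. At most one of the two votes is rare. By compactness there is a $\Lambda$ such that every vote that is not rare, for any test, has log-likelihood ratio in $[-\Lambda,\Lambda]$. Let $M^\circ$ be $M$ with the term of a rare vote deleted. Then
\begin{equation}\label{eq:rare}
M^\circ(s,q)=M(s,q)\quad\text{or}\quad M^\circ(s,q)\ge(1+m)/2>m.
\end{equation}

\begin{theorem}\label{thm:secret}
We have $\Rs^*(N)\ge cN^{-1/2}m^N$. If $\theta$ belongs to a Chernoff test and $L=\theta N+O(1)$, then $\Rs(N,L)\le KN^{-1/2}m^N$.
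\end{theorem}

\begin{IEEEproof}
Fix tests $q_1,\dots,q_N$, and let $s\in[0,1]$ minimize
\[
Z(s)=(c_{10}p_0)^{1-s}(c_{01}p_1)^s\prod_iM^\circ(s,q_i).
\]
By \eqref{eq:rare}, $Z(s)\ge cm^N$. Give each complete history without rare votes the probability $w_0^{1-s}w_1^s/Z(s)$. Under this law the votes are independent, and $\E x=(\log Z)'(s)$. This mean is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case $\min\{-s\E x,\bar s\E x\}=0$. The risk is therefore at least
\[
\sum\min\{w_0,w_1\}=Z(s)\,\E e^{\min\{-sx,\bar sx\}}\ge Z(s)\,\E e^{-|x-\E x|},
\]
where the sum is over those histories. Let $\sigma^2\le N\Lambda^2$ be the variance of $x$. If $\sigma\ge20\Lambda$, the Berry--Esseen theorem, whose error here is at most $2\Lambda/\sigma$, gives $\P\{|x-\E x|\le20\Lambda\}\ge5\Lambda/\sigma\ge5N^{-1/2}$. Otherwise Chebyshev's inequality gives $\P\{|x-\E x|\le40\Lambda\}\ge3/4$. This proves the lower bound.

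For the upper bound let everyone use the Chernoff test. Since $\alpha<\theta<\beta$, each error probability is a binomial tail whose terms decay geometrically. By Lemma~\ref{lem:local}, $\alpha^\theta\bar\alpha^{\bar\theta}=\beta^\theta\bar\beta^{\bar\theta}=m\,\theta^\theta\bar\theta^{\bar\theta}$. Stirling's formula shows that the first term of each tail is $O(N^{-1/2}m^N)$.
\end{IEEEproof}

\section{Futile Public Ballots}\label{sec:futile}

We bound the risk of an arbitrary public strategy by a potential that depends on both the belief and the tally. Comparison functions have been used in a similar spirit to find polynomial decay rates for controlled martingales~\cite{AZ}. The essential feature of ours is that it is even in the tally, so one inequality covers a test and its reversal.

\begin{theorem}\label{thm:futile}
If Condition F holds, then $\Rp(N,L)\ge cN^{-1/2}m^N$ for all $N$ and all $1\le L\le N$.
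\end{theorem}

\begin{IEEEproof}
\emph{Step 1: one vote.} Let $q^*=(\eps,\bar\eps)$. For $|\lambda|\le1/2$ and real $\xi$, put
\[
\psi(\lambda,\xi,q)=\log\frac{\sqrt{\alpha\beta}\,e^{\lambda A+\xi}+\sqrt{\bar\alpha\bar\beta}\,e^{\lambda B-\xi}}{m},
\]
with the term of a rare vote deleted, and put $d=|\lambda|+|\xi|+\operatorname{dist}(q,\{q^*,\bar q^*\})$. We construct $\delta>0$ and even, strongly convex $C^1$ functions $I$ on $[-\frac12,\frac12]$ and $J$ on $[-\delta,\delta]$. They will vanish at 0, have Lipschitz second derivatives near 0, and satisfy
\begin{gather}
I''(0)=rh^2,\qquad J''(0)=\frac r{1-r},\qquad I(\tfrac12)+\delta\le-\log m,\label{eq:IJ}\\
\psi(\lambda,\xi,q)\ge I(\lambda)-J(\xi)+c\,d^3\qquad(q\in\mathcal Q).\label{eq:onevote}
\end{gather}

First let $q$ be the threshold test with $\alpha=\eps+y/(2g)$, where $y$ is small. No vote is rare. Apply $\log(e^U+e^V)=\frac{U+V}2+\log(2\cosh\frac{U-V}2)$ to $U=u+\lambda A+\xi$ and $V=v+\lambda B-\xi$. Lemma~\ref{lem:local} and Taylor's theorem give
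\begin{align}
2\psi&=(y+h\lambda+\xi)^2+(\kappa-1)y^2-2rh\lambda y+O(d^3)\label{eq:quad}\\
&=rh^2\lambda^2-\frac{r\,\xi^2}{1-r}+(1-r)\zeta^2+(\kappa-1+r)y^2+O(d^3),\nonumber
\end{align}
where $\zeta=y+h\lambda+\xi/(1-r)$. By Condition F, $\kappa-1+r\ge0$. Moreover $d^3=O(|\lambda|^3+|\xi|^3+|\zeta|^3)$, and $(1-r)\zeta^2$ absorbs any fixed multiple of $|\zeta|^3$ near the origin. So for a large constant $K_0$ and
\[
I_0(\lambda)=\frac{rh^2\lambda^2}2-K_0|\lambda|^3,\qquad J(\xi)=\frac{r\,\xi^2}{2(1-r)}+K_0|\xi|^3,
\]
we have $\psi\ge I_0-J+d^3$ near the origin.

Since $\partial\psi/\partial\beta<0$ at $(0,0,q^*)$, moving below the ROC raises $\psi$ by at least $c(\phi(\alpha)-\beta)$. Also $\psi(\lambda,\xi,\bar q)=\psi(\lambda,-\xi,q)$, and $J$ is even. Hence there is $\delta_0\in(0,\frac12)$ such that $\psi\ge I_0-J+cd^3$ for all tests whenever $d\le\delta_0$. Shrink $\delta_0$ so that $I_0''\ge rh^2/2$ on $[-\delta_0,\delta_0]$.

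The only minimizers of $M$ are $(\frac12,q^*)$ and $(\frac12,\bar q^*)$. By compactness and \eqref{eq:rare}, there is $c_0\in(0,-\frac12\log m)$ such that $\psi(\lambda,0,q)\ge3c_0$ whenever $|\lambda|+\operatorname{dist}(q,\{q^*,\bar q^*\})\ge\delta_0/2$. Let $\delta=\min\{c_0,\delta_0/2\}$. Then $\psi\ge2c_0$ whenever $d>\delta_0$ and $|\xi|\le\delta$.

Finally let $I(0)=I'(0)=0$, with $I''=I_0''$ on $[-\delta_1,\delta_1]$ and $I''=\delta_1$ elsewhere. For small $\delta_1>0$ we have $I\le I_0$ on $[-\delta_0,\delta_0]$ and $I\le c_0$ on $[-\frac12,\frac12]$. As $d$ is bounded, \eqref{eq:IJ} and \eqref{eq:onevote} follow.

\emph{Step 2: the potential.} Let $f$ be $I$ or $J$, and let $f^*(z)=\max_t\{tz-f(t)\}$, with the maximum over the domain of $f$. The function $f^*$ has a Lipschitz derivative and is affine for large positive and for large negative $z$. Near zero, $(f^*)''(z)=1/f''(0)+O(|z|)$. For $k\ge2$, bounded $X$, any real $z$, and $t=(f^*)'(z)$, we claim that
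\begin{equation}\label{eq:conj}
(k-1)f^*\Big(\frac{kz+X}{k-1}\Big)=kf^*(z)+f(t)+tX+\frac{X^2}{2kf''(0)}+O\Big(\frac{|t|}k+\frac1{k^2}\Big).
\end{equation}
The argument on the left is $z+(z+X)/(k-1)$. Expansion to first order gives the first three terms, because $f(t)=tz-f^*(z)$. The remainder is $O(1/k)$ for bounded $z$ and zero for large $|z|$. This proves \eqref{eq:conj} unless $|t|$ and $1/k$ are both small. In that case $z=f'(t)=O(|t|)$, and expansion to second order proves it.

At a given history, let $a$ further ones be needed for the outcome 1, and $b$ further zeros for the outcome 0. Put $k=a+b$, $D=b-a$, and
\[
F_k(x,D)=-kI^*(x/k)+kJ^*(D/k).
\]
Suppose that the outcome is undecided, so $a,b\ge1$, and that the next agent uses the test $q$. Take $\lambda=-(I^*)'(x/k)$ and $\xi=(J^*)'(D/k)$. Her vote changes $(x,D)$ by $(X,\sigma)=(A,1)$ or $(B,-1)$. If the vote is not rare, then $|X|\le\Lambda$ and $X^2=h^2+O(d)$. By \eqref{eq:IJ},
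\[
-\frac{h^2}{I''(0)}+\frac1{J''(0)}=-\frac1r+\frac{1-r}r=-1.
\]
Two applications of \eqref{eq:conj} therefore give
\[
F_{k-1}(x+X,D+\sigma)=F_k(x,D)+\lambda X+\xi\sigma-I(\lambda)+J(\xi)-\frac1{2k}+O\Big(\frac dk+\frac1{k^2}\Big).
\]
By Young's inequality, the error term is at most $cd^3+K_1k^{-3/2}$ in absolute value, with $c$ as in \eqref{eq:onevote} and a suitable $K_1$. Define the potential of a history by
\[
\mathcal V=\sqrt{w_0w_1}\;m^k\,e^{F_k(x,D)}\prod_{j=2}^k\exp\Big(-\frac1{2j}-K_1j^{-3/2}\Big).
\]
By \eqref{eq:onevote}, the potentials of the continuations by votes that are not rare sum to at least $\mathcal V$.

\emph{Step 3: summation.} When the outcome is first decided, $|D|=k\ge1$. We have $I^*(z)\ge|z|/2-I(\frac12)$ and $J^*(\pm1)\le\delta$. So \eqref{eq:IJ} gives
\[
\mathcal V\le\sqrt{w_0w_1}\,e^{-|x|/2}=\min\{w_0,w_1\},
\]
which is at most the contribution of that history to the risk. Hence the risk is at least the potential of the empty history. There $k=N+1$, the product is at least $cN^{-1/2}$, and $F_k\ge-|x|/2$ because $I^*(z)\le|z|/2$ and $J^*\ge0$.
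\end{IEEEproof}

The identity $-1/r+(1-r)/r=-1$ is the form that the cancellation found in~\cite{RG13} takes for unrestricted strategies. The belief contributes a factor $N^{-1/(2r)}$ to the bound, and the tally contributes $N^{(1-r)/(2r)}$. Their product is the $N^{-1/2}$ of secret ballots.

\section{Useful Public Ballots}\label{sec:useful}

We describe good strategies through a \emph{working rule}, which consists of a threshold test and two positive counters $(a,b)$. Each agent reports whether her signal is high or low. A high report lowers $a$ by one, and a low report lowers $b$ by one. The team decides 1 when $a=0$ and decides 0 when $b=0$.

Between reports, and depending on the past, the team may make a \emph{revision}. This replaces the test, and replaces $(a,b)$ by positive integers $(a',b')$ with
\[
a'+b'=a+b,\qquad\min\{a',b'\}\le\min\{a,b\}.
\]

\begin{lemma}\label{lem:host}
Any such procedure that starts with $a+b=N-1$ and $\min\{a,b\}\le\min\{L-1,N-L\}$ can be carried out with public ballots under the $L$-out-of-$N$ rule.
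\end{lemma}

\begin{IEEEproof}
Let $\hat a$ be $L-1$ minus the number of ones cast, and $\hat b$ be $N-L$ minus the number of zeros cast. We maintain $\hat a+\hat b=a+b$ and $|\hat a-\hat b|\le|a-b|$. Revisions preserve these relations.

An agent casts the vote with the smaller of $\hat a,\hat b$ if her report is the one with the smaller of $a,b$. Otherwise she casts the other vote. Ties are resolved by a fixed convention, so later agents can recover her report. Either both gaps increase by one, or each gap $G$ becomes $|G-1|$. The gaps have the same parity, so their order is preserved.

When the procedure stops, $\hat a,\hat b\ge0$ and $\hat a+\hat b+1$ agents remain. They secure the chosen outcome by all voting for it.
\end{IEEEproof}

Call the test \emph{calibrated} if $x+aA+bB=0$. We then put $k=a+b$ and
\[
\Theta=\binom ka w_0\,\alpha^a\bar\alpha^b=\binom ka w_1\,\beta^a\bar\beta^b.
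\]
A report preserves calibration. It multiplies $\Theta$ by $a/k$ if it is high and by $b/k$ if it is low. We will always recalibrate at a revision.

Let $\E$ now refer to the \emph{urn process}, in which the next report is high with probability $a/k$. A history that stops at $(0,j)$ contributes $w_0=\Theta\bar\alpha^{-j}$ to the risk, and one that stops at $(j,0)$ contributes $w_1=\Theta\beta^{-j}$. Let $\omega$ be $\bar\alpha^{-j}$ or $\beta^{-j}$ accordingly, and let $\Theta_0$ be the initial value of $\Theta$. The risk is exactly
\begin{equation}\label{eq:urn}
\Theta_0\;\E\Big[\omega\prod_{\rm revisions}\frac{\Theta_{\rm after}}{\Theta_{\rm before}}\Big].
\end{equation}
From $(a,b)$, an urn process without revisions satisfies
\begin{equation}\label{eq:run}
\P\{\text{stop at }(0,j)\}\le(b/k)^j,\qquad\P\{\text{stop at }(j,0)\}\le(a/k)^j,
\end{equation}
since the last $j$ balls in the urn must all be of one kind.

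\begin{theorem}\label{thm:useful}
Suppose that some Chernoff test has $\theta\ne1/2$, or has $\theta=1/2$ and violates \eqref{eq:crit}. Then there is $\gamma>0$ such that
\[
\Rp(N,L)\le KN^{-1/2-\gamma}m^N
\]
whenever $\min\{L,N+1-L\}\ge\min\{\theta,\bar\theta\}N$. In particular, this holds for majority rule.
\end{theorem}

\begin{IEEEproof}
Exchanging the names of the hypotheses and of the votes, we may assume $\theta\le1/2$. We may also assume that $N$ is large.

\emph{Step 1: one revision.} Let $\alpha^*$ be the Chernoff test and $\Delta$ its value of $A-B$. Introduce coordinates $z,y$ by
\[
a=\theta k+z\sqrt{k\theta\bar\theta},\qquad\alpha=\alpha^*+\frac yg\sqrt{\theta\bar\theta/k}.
\]
For a calibrated test, $\Theta=\binom kaw_0^{1-s}w_1^s\,e^{au+bv}$. Taylor's theorem, Lemma~\ref{lem:local} and Stirling's formula give, uniformly for bounded $z$ and $y$,
\begin{align}
aA+bB&=\Delta\sqrt{k\theta\bar\theta}\,(z-ry)+O(1),\label{eq:cal}\\
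\log\Theta&=C(k,w_0,w_1)-\tfrac12z^2+zy+\tfrac12(\kappa-1)y^2+o(1)\label{eq:mass}
\end{align}
as $k\to\infty$, where $C$ does not depend on $z$ or $y$. The terms linear in $a-\theta k$ cancel in \eqref{eq:mass} by \eqref{eq:logit}.

Change $z$ to $z+rt$, rounding $a$ to an integer. By \eqref{eq:cal} and the intermediate value theorem, we can recalibrate by changing $y$ to $y+t+o(1)$. By \eqref{eq:mass}, $\log\Theta$ changes by
\begin{equation}\label{eq:gain}
(1-r)zt+\tfrac12\big(\kappa-(1-r)^2\big)t^2+O(|y|)+o(1).
\end{equation}

Suppose that $z\in[1,2]$. If $\theta<1/2$, take $t$ to be a small negative constant. The main part of \eqref{eq:gain} is then negative because $r<1$. The revision is allowed because it lowers the smaller counter $a$.

If $\theta=1/2$, exchange $a$ and $b$, which is always allowed. Then $t=-2z/r$, and the main part of \eqref{eq:gain} is
\[
\frac{2z^2}{r^2}\,(\kappa-1+r),
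\]
which is negative by Lemma~\ref{lem:local}.

In both cases there are $\delta>0$, $\rho\in(0,1)$ and $K_1$ with the following property. For large $k$, $z\in[1,2]$ and $|y|\le\delta$, the revision multiplies $\Theta$ by at most $\rho$, moves $\alpha$ by at most $K_1k^{-1/2}$, and leaves $z^2\le5$.

\emph{Step 2: the strategy.} Start with $a=\lceil\theta N\rceil-1$ and $b=N-1-a$, so that Lemma~\ref{lem:host} applies. By \eqref{eq:cal} we can calibrate with $\alpha=\alpha^*+O(1/N)$. As in Theorem~\ref{thm:secret}, $\Theta_0=O(N^{-1/2}m^N)$.

Fix an integer $Q\ge4$. The \emph{checkpoints} are the times at which $k$ is a power of $Q$ in $[\sqrt N,N-1]$. At a checkpoint, revise as in Step 1 if and only if $z\in[1,2]$. On arrival at a checkpoint $k$,
\[
|\alpha-\alpha^*|\le O(1/N)+\frac{K_1k^{-1/2}}{\sqrt Q-1}.
\]
Thus $|y|\le\delta$ if $Q$ is a large enough constant. Also $\alpha=\alpha^*+o(1)$ throughout. If $\nu$ is the number of revisions, \eqref{eq:urn} bounds the risk by $\Theta_0\E[\omega\rho^\nu]$.

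\emph{Step 3: revisions are frequent.} Continue drawing until the urn is empty. This triggers no further revision, because $z\notin[1,2]$ at a checkpoint with $ab=0$. Let $z_i$ be the value of $z$ on leaving the $i$th checkpoint. Given the past, the value of $z$ on reaching the next checkpoint is a rescaled hypergeometric variable with mean $z_i/\sqrt Q$ and variance at most $1/(4\theta\bar\theta)$. Hence
\[
\E[z_{i+1}^2\mid\text{past}]\le z_i^2/4+K_2
\]
for a constant $K_2$. If $z_i^2\le4K_2$, the normal approximation to the hypergeometric law shows that the next checkpoint has a revision with probability at least some $c_1>0$.

Put $\eta=c_1(1-\rho)/(2K_2)$, and let $\iota$ be the indicator of that revision. Then
\[
\E\big[\rho^{\iota}(1+\eta z_{i+1}^2)\mid\text{past}\big]\le
\begin{cases}
1-\eta K_2+\eta z_i^2/4,&z_i^2\le4K_2,\\
1+\eta z_i^2/2,&z_i^2>4K_2.
\end{cases}
\]
Both expressions are at most $\rho_1(1+\eta z_i^2)$ for a constant $\rho_1<1$. There are at least $c\log N$ checkpoints, and $\E z_1^2=O(1)$. Therefore $\E\rho^\nu\le KN^{-\gamma_1}$ for some $\gamma_1>0$.

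\emph{Step 4: the final factor.} At the start, and just after each revision, $a/k=\theta+o(1)$. Split according to the checkpoint of the last revision, if any, and apply \eqref{eq:run}. The probabilities of stopping at $(0,j)$ and at $(j,0)$ are at most $K(\bar\theta+o(1))^j\log N$ and $K(\theta+o(1))^j\log N$. Since $\alpha^*<\theta<\phi(\alpha^*)$, there is $p>1$ with $\E\omega^p=O(\log N)$. H\"older's inequality gives
\[
\E[\omega\rho^\nu]\le(\E\omega^p)^{1/p}(\E\rho^\nu)^{1-1/p}\le KN^{-\gamma}
\]
for any $\gamma<\gamma_1(1-1/p)$.
\end{IEEEproof}

The hypothesis of Theorem~\ref{thm:useful} is exactly the failure of Condition F. We have thus obtained the main result.

\begin{corollary}\label{cor:main}
In the model of Section~\ref{sec:model}, the two ratios
\[
\frac{\Rs(N,\lceil N/2\rceil)}{\Rp(N,\lceil N/2\rceil)}\qquad\text{and}\qquad\frac{\min_L\Rs(N,L)}{\min_L\Rp(N,L)}
\]
are bounded in $N$ if Condition F holds. If it fails, both ratios, and also $\Rs^*(N)/\Rp(N,\lceil N/2\rceil)$, are at least $cN^\gamma$ for some $\gamma>0$.
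\end{corollary}

\begin{IEEEproof}
Combine Theorem~\ref{thm:secret} with Theorem~\ref{thm:futile} in the first case and with Theorem~\ref{thm:useful} in the second.
\end{IEEEproof}

The result can be restated in numbers of agents. Under Condition F, a secret majority vote with a fixed number of extra agents is at least as good as any public vote. Otherwise, secret ballots need at least $c\log N$ extra agents to match a large public majority vote.

\section{Gaussian and Exponential Signals}\label{sec:gauss}

By \emph{Gaussian signals} we mean $Y\sim\mathcal N(-\mu,1)$ under $H=0$ and $Y\sim\mathcal N(\mu,1)$ under $H=1$, with $\mu>0$. The threshold tests are $\alpha=\Phi(z-\mu)$ and $\beta=\Phi(z+\mu)$, where $\Phi$ is the standard normal distribution function. Define
\[
G=\frac{\Phi'}{\Phi\bar\Phi},\qquad T=2\Phi-1,\qquad U=\operatorname{artanh}T.
\]
Then $U'=G/2$, $T'=G(1-T^2)/2$ and $G'=G(GT-z)$. We use Sampford's inequality~\cite{Sam}: the hazard rate $\mathsf h=\Phi'/\bar\Phi$ satisfies $0<\mathsf h'<1$ on $\mathbb R$.

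\begin{lemma}\label{lem:gauss}
The even function $GT/U$ strictly decreases on $(0,\infty)$. For a threshold test with $z<0$, the number $\theta=-B/(A-B)$ satisfies
\begin{equation}\label{eq:skew}
(\theta-\alpha)\,G(z-\mu)<(\beta-\theta)\,G(z+\mu).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $P=(GT)'/G=G(1+T^2)/2-zT$. Then $P'=G'-T$. At a positive zero of $P'$ we have $G-1/G=z/T\ge\sqrt{\pi/2}$, which forces $G^2>3$. At such a zero,
\[
P''=T^2/G+G(1-T^2)(G^2-3)/2>0.
\]
So if $P'\ge0$ at some positive point, then $P$ increases from there on. But $GT=\mathsf h(z)-\mathsf h(-z)$, so $0<P<2/G\to0$ as $z\to\infty$. Hence $P'<0$ on $(0,\infty)$. Since $d(GT)/dU=2P$, the function $GT$ is strictly concave in $U\ge0$, and it vanishes at $U=0$. This proves the first claim.

Let $S(t)=t\coth t$, with $S(0)=1$, and let $C(t)=\log\cosh t$. For $t>0$,
\[
\frac{d(t^2)}{dC}=2S,\qquad\frac{dS}{dC}=\sum_{j\ge1}\frac{2\tanh^{2j-2}t}{4j^2-1}.
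\]
Thus $S$ is convex as a function of $C$. Put $t_0=U(z-\mu)$ and $t_1=U(z+\mu)$, so that $t_0<-|t_1|$. The trapezoid inequality gives
\begin{equation}\label{eq:trap}
t_0^2-t_1^2\le\big(C(t_0)-C(t_1)\big)\big(S(t_0)+S(t_1)\big).
\end{equation}
Now $2\alpha-1=\tanh t_0$ and $2\beta-1=\tanh t_1$, and the definition of $\theta$ gives
\begin{equation}\label{eq:mean}
2\theta-1=\frac{C(t_1)-C(t_0)}{t_1-t_0}.
\end{equation}
Consequently
\[
2(\beta-\theta)S(t_1)-2(\theta-\alpha)S(t_0)=t_0+t_1-(2\theta-1)\big(S(t_0)+S(t_1)\big)\ge0
\]
by \eqref{eq:trap}. The first claim gives $G(z-\mu)/S(t_0)<G(z+\mu)/S(t_1)$. As $\alpha<\theta<\beta$, \eqref{eq:skew} follows.
\end{IEEEproof}

\begin{theorem}\label{thm:examples}
Gaussian signals satisfy Condition F for every $\mu>0$. Exponential signals with two distinct means never satisfy it.
\end{theorem}

\begin{IEEEproof}
Suppose that a Gaussian Chernoff test has $z<0$. By \eqref{eq:mean}, $2\theta-1$ is the mean of $\tanh$ over $[t_0,t_1]$. This interval has a negative midpoint, so the mean is at least $\tanh((t_0+t_1)/2)$. By \eqref{eq:logit}, $2\theta-1=\tanh(\bar st_0+st_1)$, and hence $s\ge1/2$. But $\theta u'+\bar\theta v'=0$ reads
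\[
\bar s\,(\theta-\alpha)\,G(z-\mu)=s\,(\beta-\theta)\,G(z+\mu),
\]
which contradicts \eqref{eq:skew}. Symmetry excludes $z>0$, so the balanced test is the only Chernoff test.

At $z=\mu$ we have $2U=h$, and the inequality $(\log(GT/U))'\le0$ becomes
\[
\frac\mu{G(\mu)}\ge\frac{1+T^2}{2T}-\frac1{2U}=\coth h-\frac1h.
\]
Since $\eps\bar\eps\,|\phi''(\eps)|=2\mu/G(\mu)$, this is \eqref{eq:crit}.

For exponential signals we may name the hypotheses so that $\phi(\alpha)=\alpha^p$ with $0<p<1$. By Lemma~\ref{lem:local}, a balanced Chernoff test would have $\phi(\eps)=\bar\eps$ and $\phi'(\eps)=1$. These imply $\eps\log\eps-\bar\eps\log\bar\eps=0$. The left side is strictly convex on $[0,\frac12]$ and vanishes at both ends, so it has no zero in between.
\end{IEEEproof}

Inequality \eqref{eq:crit} does not follow from the first half of Condition F. To see this, start from a Gaussian ROC. Choose $c>0$ so that lowering $|\phi''(\eps)|$ by $c$ in \eqref{eq:kappa} puts $\kappa$ strictly between $(1-r)^2$ and $1-r$. Take a smooth, compactly supported $\chi$ with $\chi(0)=\chi'(0)=0$ and $\chi''\le\chi''(0)=c$. For small $\delta$, the function
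\[
\tilde\phi(\alpha)=\phi(\alpha)+\delta^2\chi\big((\alpha-\eps)/\delta\big)
\]
is increasing and concave. It is the ROC of the uniform law on $[0,1]$ against the density $\tilde\phi'(1-y)$. It differs from $\phi$ only within $O(\delta)$ of $\eps$, and it lies below $\phi+c(\alpha-\eps)^2/2$. Along that upper curve, the form \eqref{eq:quad} with $\xi=0$ is positive definite because $\kappa>(1-r)^2$. So for small $\delta$ the balanced test is still the only Chernoff test, while \eqref{eq:crit} fails.

We turn to other quotas. To bound the secret risk from below, we first show that unequal Gaussian thresholds do not help. The proof uses the division into two subproblems from~\cite{RG13}. Related results are known for two Gaussian sensors~\cite{IT} and, under a monotone hazard ratio, for unanimity rule~\cite{DM}.

\begin{lemma}\label{lem:common}
For Gaussian signals, $\Rs(N,L)$ is attained by a common threshold.
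\end{lemma}

\begin{IEEEproof}
Replacing a secret test $(\alpha,\beta)$ by $(\alpha,\phi(\alpha))$ cannot raise the risk. It therefore suffices to show that a common threshold is best among public strategies that use only threshold tests. By continuity we may take all thresholds finite. Index the tests by the log-likelihood threshold $t$. Then $d\beta=e^td\alpha$ and $B<t<A$. Sampford's inequality shows that $dA/dt$ and $dB/dt$ lie in $(0,1)$.

Suppose that $a$ more ones or $b$ more zeros decide the outcome. Let $\Pi_i(t)$ be the probability under $H=i$ of the outcome 1 when all remaining agents use $t$. Minimizing the risk of such a strategy means maximizing $V^{a,b}(x,t)=e^x\Pi_1(t)-\Pi_0(t)$. For $a,b\ge1$, the derivative of $V^{a,b}$ in $t$ has the sign opposite to that of
\[
x+t+(a-1)A(t)+(b-1)B(t).
\]
So $V^{a,b}$ rises and then falls, with a peak $t^{a,b}(x)$ that is smooth and strictly decreasing in $x$.

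We induct on $a+b$, the case $a=b=1$ being immediate. If the next agent uses $t$, the best continuations after the votes 1 and 0 are the common thresholds
\[
t_1=t^{a-1,b}(x+A(t)),\qquad t_0=t^{a,b-1}(x+B(t)).
\]
Both equal $t^*=t^{a,b}(x)$ when $t=t^*$. Put $V_1=V^{a-1,b}(x+t,\cdot)$ and $V_0=V^{a,b-1}(x+t,\cdot)$. By the envelope theorem, the derivative of the resulting value in $t$ is $\alpha'(t)[V_1(t_1)-V_0(t_0)]$, where $\alpha'(t)<0$. Moreover $V_1(y)-V_0(y)$ has the sign of the nondecreasing function
\[
\Sigma(y)=x+t+(a-1)A(y)+(b-1)B(y).
\]

Let $t>t^*$. Then $t_0,t_1<t$, so
\[
\Sigma(t_1)=[t-A(t)]-[t_1-A(t_1)]>0,\qquad\Sigma(t_0)=[t-B(t)]-[t_0-B(t_0)]>0.
\]
With $y=\min\{t_0,t_1\}$ we obtain
\[
V_1(t_1)\ge V_1(y)\ge V_0(y)\ge V_0(t_0).
\]
The first inequality holds because $t<A(t)$ puts the peak of $V_1$ to the right of $t_1$. The last holds because $\Sigma(y')+y'-B(y')>0$ for $y'\ge y$, so $V_0$ decreases there. If $a=1$, then $V_1$ is constant and we take $y=t_0$. If $b=1$, then $V_0$ is constant and we take $y=t_1$.

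The value is thus nonincreasing for $t>t^*$. By symmetry it is nondecreasing for $t<t^*$, so $t^*$ is optimal.
\end{IEEEproof}

\begin{theorem}\label{thm:super}
For Gaussian signals and $L=\theta N+O(1)$ with a fixed $\theta\in(0,1)\setminus\{1/2\}$,
\[
\Rp(N,L)\le K\,\frac{\log^2N}{N}\,\Rs(N,L)\qquad(N\ge2).
\]
\end{theorem}

\begin{IEEEproof}
By symmetry assume $\theta<1/2$, and let $N$ be large. Start a calibrated working rule at $(a,b)=(L-1,N-L)$, and put $\theta_0=(L-1)/(N-1)$. As $N\to\infty$, its test converges to the one with $\theta A+\bar\theta B=0$. That test has $\alpha<\theta<\beta$, and it has $z<0$ because $\theta<1/2$.

If all agents use the calibrated test in a secret vote, the event of exactly $L$ ones contributes at least $\alpha\Theta_0$ to the risk. The event of exactly $L-1$ ones contributes at least $\bar\beta\Theta_0$. Moving the common threshold increases one of the two error probabilities. Hence Lemma~\ref{lem:common} gives $\Rs(N,L)\ge c\,\Theta_0$.

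For the calibrated test in any state,
\[
\Theta=\binom ka\sqrt{w_0w_1}\,e^{k\Psi(a/k,\,x/k)},\qquad\Psi(\vartheta,\chi)=-\frac\chi2+\vartheta\log\alpha+\bar\vartheta\log\bar\alpha,
\]
where $\alpha$ solves $\chi+\vartheta A+\bar\vartheta B=0$. The function $\Psi$ is smooth, and the symmetry of the signals gives $\Psi(\bar\vartheta,\chi)=\Psi(\vartheta,-\chi)$. Implicit differentiation and \eqref{eq:skew} give
\[
\frac{\partial\Psi}{\partial\chi}(\theta,0)=-\frac12+\frac{(\theta-\alpha)G(z-\mu)}{(\theta-\alpha)G(z-\mu)+(\beta-\theta)G(z+\mu)}<0.
\]
So there is a neighborhood of $(\theta,0)$ with the following property. If $(a/k,x/k)$ lies in it and $x<0$, then exchanging $a$ and $b$ and recalibrating multiplies $\Theta$ by at most $e^{-c|x|}$. Take the neighborhood small enough that, by \eqref{eq:run}, the conditional mean of $\omega$ after the exchange is bounded.

Let $d=a-\theta_0k$. Before any revision, calibration gives $x=-(A-B)d+O(1)$. Put $y=K_1\log N$. Exchange the counters once, at the first time that $d\ge y$, provided that $k\ge y/\delta$ at that time. For a small constant $\delta$, the state then lies in the above neighborhood. For a large constant $K_1$, the histories with an exchange contribute $O(\Theta_0/N)$ to \eqref{eq:urn}.

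On the other histories, continue drawing until the urn is empty. Then $d$ starts and ends at zero and never exceeds $y'=y/\delta$; for $k<y'$ this follows from $d\le k$. It remains to show that
\begin{equation}\label{eq:bridge}
\E\big[\omega\,\mathbf 1\{\max d\le y'\}\big]=O(y'^2/N)
\end{equation}
for the urn without revisions. The factor $\omega$ is determined by the type and the length $j$ of the final run of equal draws. Let $\rho=\max\{\bar\theta_0/\bar\alpha,\theta_0/\beta\}$, which is at most a constant less than 1. By \eqref{eq:run}, runs with $j>\sqrt N$ contribute $O(\rho^{\sqrt N})$.

The urn sequence is an iid Bernoulli$(\theta_0)$ sequence conditioned on an event of probability at least $cN^{-1/2}$. The sum over the middle third takes any one value with probability at most $KN^{-1/2}$. So the joint law of the first and last thirds is at most a constant times the iid law.

A mean-zero random walk with steps in $[-1,1]$ and variance bounded below stays under a level $t\ge0$ for $n$ steps with probability $O((t+1)/\sqrt n)$~\cite[Sec.~5.1]{LL}. Apply this to the first third. Apply it also to the last third, read backward, after its first $j+1$ steps. Runs with $j\le\sqrt N$ then contribute at most $K\sum_j\rho^j\,y'(y'+j)/N$. This proves \eqref{eq:bridge}.
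\end{IEEEproof}

\begin{corollary}
For Gaussian signals and $L=\theta N+O(1)$ with $0<\theta<1$, the ratio $\Rs(N,L)/\Rp(N,L)$ is bounded if and only if $\theta=1/2$.
\end{corollary}

\begin{IEEEproof}
For $\theta=1/2$, use Theorems~\ref{thm:secret}, \ref{thm:futile} and~\ref{thm:examples}. Otherwise use Theorem~\ref{thm:super}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For conditionally iid signals with mutually absolutely continuous laws and a smooth ROC, the gain from making a majority vote public is either bounded or at least polynomial in the number of agents. Condition F, which concerns the signal of a single agent, decides which.

The symmetry among agents and votes emphasized in~\cite{RG13} is therefore not enough for futility. The best test must also treat the two hypotheses alike, and nearly undecided agents must be sufficiently rare. If either requirement fails, the team profits from revising what its ballots mean as the vote proceeds.

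Our results concern orders of magnitude. We have not determined the best exponent $\gamma$ or the exact order of the gain in Theorem~\ref{thm:super}, and the smoothness assumption excludes finite signal alphabets. We also do not know whether the bounded ratio equals 1 for Gaussian signals, majority rule with odd $N$, and equal priors and costs.

\begin{thebibliography}{99}
\bibitem{RG13} J. B. Rhim and V. K. Goyal, ``Keep ballots secret: On the futility of social learning in decision making by voting,'' arXiv:1212.5855, 2012.
\bibitem{RG14} J. B. Rhim and V. K. Goyal, ``Distributed hypothesis testing with social learning and symmetric fusion,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014; arXiv:1404.0964.
\bibitem{Ban} A. V. Banerjee, ``A simple model of herd behavior,'' \emph{Quart. J. Econ.}, vol.~107, 1992.
\bibitem{BHW} S. Bikhchandani, D. Hirshleifer, and I. Welch, ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{J. Polit. Econ.}, vol.~100, 1992.
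\bibitem{DP} E. Dekel and M. Piccione, ``Sequential voting procedures in symmetric binary elections,'' \emph{J. Polit. Econ.}, vol.~108, pp.~34--55, 2000.
\bibitem{GY} D. Gerardi and L. Yariv, ``Deliberative voting,'' \emph{J. Econ. Theory}, vol.~134, 2007.
\bibitem{Tsi} J. N. Tsitsiklis, ``Decentralized detection by a large number of sensors,'' \emph{Math. Control Signals Syst.}, vol.~1, 1988.
\bibitem{Tay} W. P. Tay, ``The value of feedback in decentralized detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012; arXiv:1108.6121.
\bibitem{Hay} M. Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009; arXiv:0804.0686.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.
\bibitem{CP} P.-N. Chen and A. Papamarcou, ``New asymptotic results in parallel distributed detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
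\bibitem{AZ} S. N. Armstrong and O. Zeitouni, ``Local asymptotics for controlled martingales,'' \emph{Ann. Appl. Probab.}, vol.~26, pp.~1467--1494, 2016.
\bibitem{Sam} M. R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol.~24, 1953.
\bibitem{IT} W. W. Irving and J. N. Tsitsiklis, ``Some properties of optimal thresholds in decentralized detection,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.
\bibitem{DM} J. Duggan and C. Martinelli, ``A Bayesian model of voting in juries,'' \emph{Games Econ. Behav.}, vol.~37, 2001.
\bibitem{LL} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction}. Cambridge Univ. Press, 2010.
\end{thebibliography}

\end{document}
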